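\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{A Computable Condition for Exact Low-rank Matrix Recovery at the Gaussian Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
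\maketitle

\begin{abstract}
We attach to every linear measurement map $\A$ on $\R^{m\times n}$ a number $\gamma(\A)$, defined by four explicit spectral norms. Let the rank be proportional to the dimension, and let $\gamma(\A)\to0$. We prove that nuclear norm minimization then has the same phase transition as for Gaussian measurements: a matrix with random singular vectors is recovered exactly and robustly above the Gaussian threshold, and is not recovered below it. The map may be deterministic and need not have any restricted isometry property. The result covers matrix completion on every dense, nearly regular pattern whose second singular value is $o(n)$, such as the quadratic residue pattern. It also covers random coefficients in an arbitrary orthonormal basis. None of the four norms can be omitted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $X\in\R^{m\times n}$, $m\le n$, be a low-rank matrix of which we know only $b=\A(X)+z$, where $\A:\R^{m\times n}\to\R^q$ is linear and surjective and $\|z\|_2\le\epsilon$. The standard estimate \cite{RFP} is a solution $X^*$ of
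\begin{equation}\label{nnm}
\min_{Z}\|Z\|_*\quad\text{s.t.}\quad\|\A(Z)-b\|_2\le\epsilon .
\end{equation}
The basic question is for which maps $\A$ this returns $X$.

One answer uses the restricted isometry constants $\delta_k$. All matrices of rank $r$ are recovered if $\delta_{tr}<\sqrt{(t-1)/t}$ for some $t\ge4/3$ \cite{CZ}. For $t<4/3$ the corresponding bound is $t/(4-t)$; see Zhang and Li \cite{ZL} and Huang, Wang, Zhang and Wang \cite{HWZW}. These bounds are sharp, but they say little about a given map. Restricted isometry is NP-hard to verify already for vectors \cite{BDMS}, and it fails for important maps that work well. The experiments of \cite{HWZW}, run at $r=0.2m$, find partial Fourier measurements to be the best of the three families tested. Yet one omitted pair of conjugate frequencies puts a matrix of rank at most two in the kernel, so that $\delta_2\ge1$. One unobserved entry does the same in matrix completion.

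For Gaussian maps the answer is known precisely. Put $N=mn$, and let $m/n\to\nu$, $r/m\to\rho$ and $q/N\to p$. Recovery of a fixed matrix succeeds for $p>\psi(\rho,\nu)$ and fails for $p<\psi(\rho,\nu)$ \cite{ALMT,DGM}, where
\begin{equation}\label{psi}
\psi(\rho,\nu)=\inf_{\tau\ge0}\Big\{\rho\nu+(1-\rho\nu)\Big[\rho(1+\tau^2)+(1-\rho)\int_{a_-}^{a_+}(u-\tau)_+^2\,\frac{\sqrt{(u^2-a_-^2)(a_+^2-u^2)}}{\pi yu}\,du\Big]\Big\},
\end{equation}
$y=(\nu-\rho\nu)/(1-\rho\nu)$ and $a_\pm=1\pm\sqrt y$. We give a condition, checkable by linear algebra, under which a deterministic map has this same threshold.

\begin{definition}\label{def}
For a linear operator $\M$ on $\R^{m\times n}$ with entries $\M_{ij,kl}=\langle e_ie_j^\top,\M(e_ke_l^\top)\rangle$, define two rearrangements and two partial traces by
\[
(\M^R)_{ik,jl}=(\M^\Gamma)_{il,jk}=\M_{ij,kl},\qquad
(\Tr_1\M)_{jl}=\sum_i\M_{ij,il},\qquad(\Tr_2\M)_{ik}=\sum_j\M_{ij,kj}.
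\]
With $\|\cdot\|$ the spectral norm, put
\[
\gamma(\M)=\frac1n\max\big\{\|\M^R\|,\ \|\M^\Gamma\|,\ \|\Tr_1\M\|,\ \|\Tr_2\M\|\big\}.
\]
For a measurement map put $\gamma(\A)=\gamma(P-\frac qNI)$, where $P$ is the orthogonal projection onto $(\ker\A)^\perp$.
\end{definition}

The first two norms measure the correlation of $\M$ with the operators $Z\mapsto AZB$ and $Z\mapsto AZ^\top B$. The last two test whether every row direction and every column direction receives its share of the measurements. Our main theorem states that $\gamma(\A)\to0$ forces the threshold $\psi$ for \emph{exact} recovery of a matrix with random singular vectors.

Earlier guarantees for structured maps do not reach this regime. The bounds for random entries or random basis coefficients \cite{CR,Gross,Yan} need order $nr\log n$ measurements or more. The bound of Bhojanapalli and Jain \cite{BJ} for deterministic patterns with a spectral gap needs order $nr^2$ entries. Both exceed $N$ at proportional rank. The Gaussian threshold is known to persist for maps with independent entries \cite{OT}, and so is the state evolution of message passing with spectral denoisers \cite{LWF}. For sparse vectors, deterministic maps were observed numerically to have the Gaussian threshold \cite{MJGD}, and universality has been proved for separable penalties and iterations \cite{DSL,GJKP}.

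Results of the last kind concern averaged errors, which cannot decide exact recovery. Deleting one row of a sampling pattern changes no limiting average, but it makes recovery impossible. One needs a dual certificate that is accurate in the spectral norm. Golfing \cite{Gross} obtains this from fresh random samples, and a deterministic map has none. Our main step, Lemma \ref{outlier}, shows that a held-back part of the same map can play their role.

We borrow several ideas. The comparison of polynomial iterations through diagrams follows \cite{DSL,GJKP,LWF}. The ordering argument in Lemma \ref{sweep} is that of Mingo and Speicher \cite{MS}. Lemma \ref{chaos} is a variant of the intrinsic freeness bounds of \cite{BBH,BLNH}; we prove it because we need its exact leading constants.

Section \ref{s2} contains the lemmas. The main results are stated in Section \ref{s3}, applied to specific maps in Section \ref{s4}, and proved in Section \ref{s5}. Section \ref{s6} concludes.

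\section{Preliminaries}\label{s2}

Throughout, $n\to\infty$ and $m/n\to\nu\in(0,1]$. Constants $C$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one. Projections are orthogonal. For matrices, $o(1)$ refers to the spectral norm and $\dist$ to the Frobenius norm. A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two groups.

The function $\gamma$ is a seminorm, and $\gamma(\M)\le\|\M\|$. Indeed, the rearrangements have Frobenius norm at most $n\|\M\|$, and a partial trace is a sum of at most $n$ compressions of $\M$. Call a sequence of projections \emph{$p$-balanced} if $\gamma(P-pI)\to0$. A fixed linear combination $\M$ of balanced projections satisfies, for some constant $c$,
\begin{equation}\label{centre}
\gamma(\M-cI)\to0,\qquad n^{-1}\Tr_2\M=cI+o(1),\qquad n^{-1}\Tr_1\M=\nu cI+o(1).
\end{equation}

\begin{lemma}\label{sample}
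Let $\Pi_a$ be mutually orthogonal projections on $\R^{m\times n}$ of rank at most two, and let $\xi_a$ be independent Bernoulli$(\theta)$ variables. Then $\E\,\gamma\big(\sum_a(\xi_a-\theta)\Pi_a\big)\le C\sqrt{(\log n)/n}$.
\end{lemma}

\noindent\textbf{Proof.}
For $\M=\langle B,\cdot\rangle B$, the four matrices of Definition \ref{def} are $B\otimes B$, $B\otimes B^\top$, $B^\top B$ and $BB^\top$. Let $\phi(B)$ be any of them. An orthonormal family $(B_s)$ satisfies $\|B_s\|\le1$, $\sum B_sB_s^\top\preceq nI$ and $\sum B_s^\top B_s\preceq nI$. Hence $\sum\phi(B_s)\phi(B_s)^\top$ and $\sum\phi(B_s)^\top\phi(B_s)$ have norm at most $n$. Grouping the $B_s$ in pairs at most doubles these variances. Symmetrization and the noncommutative Khintchine inequality \cite[(1.2)]{BBH} finish the proof. \qed

In particular, keep each element of a Haar random orthonormal basis of $\R^{m\times n}$ with probability $p$, and project onto the span. We call the result $\widetilde P$ a \emph{Haar projection of density $p$}. Its kernel is uniformly distributed given its dimension, and $\gamma(\widetilde P-pI)\to0$ in probability.

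\subsection{Networks}

A \emph{polygon} with $d\ge2$ sides is the multilinear form $n^{1-d/2}\Tr(Z_1\cdots Z_d)$. Each $Z_i$ has dimensions in $\{m,n\}$ and may appear transposed. Consecutive sides share one index. Cutting along a diagonal writes a polygon as the contraction of two smaller ones over a new matrix variable, and the normalizations agree.

A \emph{network} is a finite set of polygons in which some pairs of sides are joined by edges. The remaining sides are its \emph{legs}. Every edge and leg carries a linear map, its \emph{label}. Contraction along the edges gives a tensor with one matrix variable per leg. A single labelled edge counts as a network with two legs. The \emph{closure} of a network is the multigraph obtained by attaching all legs to one new vertex.

A multigraph with even degrees has no bridge. We also use the following case of Fleischner's splitting lemma \cite{Fl}.
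\begin{itemize}
\item[(S)] Let $1,2,3$ be consecutive sides of a vertex of degree at least four in a bridgeless multigraph. If one cuts off $\{1,2\}$, or else $\{2,3\}$, then in at least one case the new diagonal is not a bridge.
\end{itemize}
To see this, subdivide the loops and delete the vertex. If both diagonals were bridges, each of $\{1,2\}$ and $\{2,3\}$ would be the set of all sides leading to some union of components. The same would then hold for $\{2\}$, which would be a bridge.

\begin{lemma}\label{sweep}
Let a connected network have a bridgeless closure, and divide its legs into nonempty sets of inputs and outputs. Then its operator norm is at most the product of the norms of its labels. This remains true if one label has an extra input index and an extra output index. Its norm is then taken to be the larger of the two values obtained by traversing its edge in either direction.
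\end{lemma}

\noindent\textbf{Proof.}
By (S) we may cut the polygons until all have at most three sides, keeping the closure bridgeless. Attach the inputs to a vertex $s$, attach the outputs to a vertex $t$, and add the edge $st$. This graph is bridgeless, so a vertex of degree at most three is not a cut vertex. Nor is $s$ or $t$, since the network is connected. A graph without cut vertices has an $st$-numbering \cite{LEC}: an order from $s$ to $t$ in which every other vertex has an earlier and a later neighbour.

Contract in this order. Up to transposition, each triangle acts as $Z\otimes Z'\mapsto n^{-1/2}ZZ'$ or as its adjoint, and these have norm at most one. A polygon with two sides acts as an isometry. Each label acts once, tensored with an identity. \qed

An \emph{even network} is a connected network all of whose polygons are the quadrilateral $n^{-1}\Tr(Z_1Z_2^\top Z_3Z_4^\top)$ on $\R^{m\times n}$. Its labels are fixed linear combinations of given projections $P_1,\dots,P_s$ with $\sum P_i=I$. Its closure has even degrees, so Lemma \ref{sweep} applies to it.

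\begin{lemma}\label{twoleg}
Let $P_i$ be $p_i$-balanced, and let $D$ be an even network with two legs. Then $D=\sum_ic_iP_i+o(1)$ in operator norm. The constants $c_i$ depend only on the shape of $D$, the coefficients of its labels, $\nu$ and $p_1,\dots,p_s$.
\end{lemma}

\noindent\textbf{Proof.}
We use induction on the number of quadrilaterals. The claim is trivial if there is none.

Take one leg as the input and walk from it into the network. On entering a new quadrilateral, leave it by an adjacent side, and cut it along the diagonal that separates these two sides from the others. Choose the exit so that the closure stays connected when all diagonals cut so far are deleted. This is possible by (S), because deleting the diagonals leaves all degrees even. By connectedness, the walk returns to some quadrilateral before it reaches the output. Stop at the first return.

Name the sides of this quadrilateral $\mathsf a$ (entry), $\mathsf b$ (exit), $\mathsf c$ (return) and $\mathsf d$. The closed part of the walk is a ring of triangles $t_0,\dots,t_{k+1}$ with $k\ge0$. Here $t_0\ni\mathsf a,\mathsf b$ and $t_{k+1}\ni\mathsf c,\mathsf d$ are joined by their diagonal, and $t_1,\dots,t_k$ are the visited halves of the quadrilaterals met in between. Let $\M_i$ be the label of the walk's edge from $t_i$ to $t_{i+1}$. The ring is an operator $\mathcal R$ with input $\mathsf a$. Its outputs are $\mathsf d$ and the diagonals of $t_1,\dots,t_k$.

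We have $D=D_2(I\otimes\mathcal R)D_1$, where $D_1$ is the chain of triangles preceding the ring and $D_2$ is everything else. Without its diagonals, $D_2$ is connected and has two legs and even degrees. So Lemma \ref{sweep} applies to it when the diagonals are restored as further inputs. Thus $\|D_1\|,\|D_2\|\le C$, and it suffices to find $\mathcal R$ up to $o(1)$.

First let $1\le i\le k$. Contract the ring from $t_0$ in both directions, leaving $t_i$ and $t_{i+1}$ to the end. Each of these two triangles then has one input and one output, which share an index. Its other two indices, one incoming and one outgoing, form one end of the edge between them. Hence the pair acts as $n^{-1}\M_i^R$ or $n^{-1}\M_i^\Gamma$, up to transposition and identity factors. By \eqref{centre} we may replace $\M_i$ by a scalar at a cost $o(1)$. We may therefore assume $\M_1=\dots=\M_k=I$.

Now $t_1,\dots,t_k$ act as $B\mapsto n^{-k/2}LBR$, where $L$ and $R$ are products of $k_L$ and $k_R$ diagonal variables, $k_L+k_R=k$. Write $\M_0=\sum_s\mu_s\langle B_s,\cdot\rangle B_s$, and let $c$ be its constant in \eqref{centre}. Suppose that $\mathsf a$ and $\mathsf b$ share the row index; the other case is the transpose. Let $Z$ and $Z'$ be the variables at $\mathsf a$ and $\mathsf d$.

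If $\mathsf c$ is opposite to $\mathsf b$, then $\mathcal R$ is the form
\[
n^{-1-k/2}\sum_s\mu_s\Tr(Z^\top B_sZ'^\top LB_sR).
\]
This is a polygon in $R,Z$ and a polygon in $Z',L$, joined by an edge labelled $n^{-1}\M_0^\Gamma$. Since $\|I^\Gamma\|=1$, Lemma \ref{sweep} gives $\mathcal R=o(1)$.

If $\mathsf c$ is adjacent to $\mathsf b$, then $\mathcal R$ is the form
\[
n^{-1-k/2}\sum_s\mu_s\Tr(Z^\top B_sR^\top B_s^\top L^\top Z').
\]
For $k_R\ge1$ this is a polygon in $R$ and a polygon in $L,Z',Z$, joined by an edge labelled $n^{-1}\M_0^R$. So $\M_0-cI$ contributes $o(1)$. The identity contributes the tensor product of a polygon in $L,Z',Z$ with the form $n^{-1-k_R/2}\Tr R$, whose Euclidean norm is at most $1/n$. Again $\mathcal R=o(1)$.

For $k_R=0$ we have $\sum\mu_sB_sB_s^\top=\Tr_2\M_0$. Thus $\mathcal R=c\,n^{-k/2}\langle LZ,Z'\rangle+o(1)$, with $\nu c$ in place of $c$ in the transposed case. This amounts to replacing the quadrilateral by the plain connections $\mathsf{ab}$ and $\mathsf{cd}$, and the ring labels by $I$. The new network is connected by the choice of the walk, and it has one quadrilateral fewer. \qed

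\subsection{Gaussian polynomials}

Let $g$ be a standard Gaussian vector. Let $\mathscr P_M$ be the space of vector-valued polynomials in $g$ of degree at most $M$, with the $L^2$ norm. The adjoint of $\partial_a$ is $\partial_a^*=g_a-\partial_a$, and $\partial_a\partial_b^*-\partial_b^*\partial_a=\delta_{ab}$. Bold letters denote tuples of indices. The map $\nabla^j\phi=(\partial_\ba\phi)_{|\ba|=j}$ has norm at most $M^{j/2}$ on $\mathscr P_M$.

Let $T=(T_\ba)$ be a family of matrices that is symmetric in $d\ge1$ Gaussian indices. Let $F_j(T)=[T_{\ba\bb}]$ be the block matrix with $j$ of these indices on the rows and $d-j$ on the columns. Let $v(T)$ be the largest norm of a flattening in which one group is a nonempty set of Gaussian indices. Multiplication by the Wick polynomial $\sum_\ba T_\ba\,{:}g_{a_1}\cdots g_{a_d}{:}$ is the operator
\[
\sum_{j=0}^d\binom djT^{[j]},\qquad T^{[j]}=(\nabla^j)^*F_j(T)\nabla^{d-j}.
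\]

\begin{lemma}\label{chaos}
On $\mathscr P_M$ we have $\|T^{[j]}\|\le\sqrt{j!(d-j)!}\,\|F_j(T)\|+C_dM^{d/2}v(T)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $u$ and $u'$ be families of polynomials, symmetric in $j$ and $j'$ indices. The commutation relation gives
\begin{equation}\label{comm}
\langle(\nabla^j)^*u,(\nabla^{j'})^*u'\rangle=\sum_{l}l!\binom jl\binom{j'}l\sum_{|\bc|=l}\sum_{\ba,\bb}\langle\partial_\bb u_{\bc\ba},\partial_\ba u'_{\bc\bb}\rangle .
\end{equation}
Take $u=F_j(T)\phi$ and $u'=F_{j'}(T')\phi'$ with $\phi,\phi'\in\mathscr P_M$. The sum over $\bc,\ba,\bb$ equals
\[
\E\sum_{\bc,\be,\be',x,y,y'}\Big(\sum_\ba T_{\bc\ba\be}(x,y)\,\partial_\ba\phi'_{\be'}(y')\Big)\Big(\sum_\bb T'_{\bc\bb\be'}(x,y')\,\partial_\bb\phi_\be(y)\Big),
\]
where $x,y,y'$ are matrix indices. If $l<\min(j,j')$, then $\ba$ and $\bb$ are nonempty, and Cauchy--Schwarz bounds this in absolute value by
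\begin{equation}\label{cross}
M^{(j+j')/2}\,v(T)\,v(T')\,\|\phi\|\,\|\phi'\| .
\end{equation}
Taking $u'=u$, we obtain
\[
\|(\nabla^j)^*F_j(T)\phi\|\le\sqrt{j!}\,\|F_j(T)\phi\|+C_dM^{j/2}v(T)\|\phi\|.
\]
The same inequality for the transposed family gives, by duality, $\|F_j(T)\nabla^{d-j}\|\le\sqrt{(d-j)!}\,\|F_j(T)\|+C_dM^{(d-j)/2}v(T)$ on $\mathscr P_M$. Combine the two bounds. \qed

We use this as follows. Let $Y$ be an $m\times n$ matrix polynomial of degree $d$, and put $k=\lceil\log n\rceil$ and $M=2kd$. Suppose that multiplication by $Y$, compressed to $\mathscr P_M$, has norm at most $\beta$. Applying it and its adjoint alternately to the constant coordinate vectors gives
\begin{equation}\label{moment}
\E\Tr(Y^\top Y)^k\le n\beta^{2k},\qquad\text{hence}\qquad\mathbb P(\|Y\|>e\beta)\le1/n .
\end{equation}

From now on $G$ and $G'$ are independent $m\times n$ matrices with independent $N(0,1/n)$ entries, and $g=\sqrt n\,(G,G')$. An \emph{expression} is a formula, independent of $n$, built from $G$ and $G'$ by linear combinations, triple products $Y_1Y_2^\top Y_3$ and applications of the $P_i$. Put $\rms(Y)=(\E\|Y\|_F^2/n)^{1/2}$.

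A monomial with $s$ triple products has $2s+1$ leaves. It is therefore $n^{-1/2}$ times an even network, in the shape of a tree, applied to copies of $\sqrt nG$ and $\sqrt nG'$. Wick's formula expands it over the partial pairings of the leaves, each pair becoming an edge. So every expression is a finite sum of Wick polynomials of odd degrees $d$. Each coefficient $T^d$ is a fixed linear combination of tensors
\begin{equation}\label{wick}
n^{-1/2}D,\qquad D\text{ an even network with one root leg and $d$ Gaussian legs.}
\end{equation}

\begin{lemma}\label{expr}
Let $Y$ be an expression.

(a) For arbitrary projections, $\|Y\|\le C$ w.h.p., and each moment of $\|Y\|$ stays bounded. The bounds do not depend on the projections.

(b) If $P_i$ is $p_i$-balanced, then $\rms(Y)$ has a limit that depends only on the formula, $\nu$ and the $p_i$. Moreover, $\E YY^\top$ and $\E Y^\top Y$ are scalar matrices up to $o(1)$.
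\end{lemma}

\noindent\textbf{Proof.}
Lemma \ref{sweep} and \eqref{wick} give $v(T^d)\le Cn^{-1/2}$. Moving one matrix index between the groups of a flattening changes its norm by a factor at most $\sqrt n$, so $\|F_j(T^d)\|\le C$. Now Lemma \ref{chaos} and \eqref{moment} give (a).

The operator $n\,\E[\langle Y,\cdot\rangle Y]$ is a fixed linear combination of even networks with two legs. They are connected because $d\ge1$. Apply Lemma \ref{twoleg}, and take traces and partial traces using \eqref{centre}. \qed

A general expression may be small in mean square and large in spectral norm. The next lemma shows that this cannot happen once a centered operator is applied that was not used in building the expression.

\begin{lemma}\label{outlier}
Let $P_1+P_2+P_3=I$, where $P_i$ is $p_i$-balanced and $p_2>0$. Put $\N=(p_3/p_2)P_2-P_3$. Let $Y$ be an expression in which $P_2$ and $P_3$ do not occur, and put $Z=\N Y$. Then w.h.p.
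\[
\|Z\|\le6\nu^{-1/2}\rms(Z)+o(1).
\]
\end{lemma}

\noindent\textbf{Proof.}
Note that $\N P_1=0$ and $\gamma(\N)\to0$. Let $T^d$ be the Wick coefficients of $Z$. We first prove
\begin{equation}\label{mid}
\|F_j(T^d)\|\to0\qquad(0<j<d).
\end{equation}
Consider a term $n^{-1/2}\N D$ of $T^d$, where the labels of $D$ involve only $I$ and $P_1$. Cut $D$ at the last edge, possibly the root leg, that separates the root from all Gaussian legs. This gives $D=\Sigma D'$, where $\Sigma$ has two legs and includes the label of that edge. Lemma \ref{twoleg}, for the projections $P_1$ and $I-P_1$, gives $\N\Sigma=c\N+o(1)$. Hence $\gamma(\N\Sigma)\to0$.

The root of $D'$ is a side $Z_0$ of a quadrilateral $n^{-1}\Tr(Z_0Z_1^\top Z_2Z_3^\top)$. Regard this as $n^{-1/2}$ times a triangle with sides $Z_0Z_1^\top$, $Z_2$, $Z_3^\top$. Absorb $\N\Sigma$ into the label on the first of these sides. The two matrix indices of $T^d$ become an extra input index and an extra output index of that label. In either direction the inserted operator is one of the two rearrangements of $\N\Sigma$, tensored with an identity. Its norm is thus at most $n\gamma(\N\Sigma)$.

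In the closure of the new network, only the triangle and the added vertex have odd degree. A bridge would separate these two vertices, contrary to the choice of the cut. Since $0<j<d$, there are Gaussian inputs and Gaussian outputs. Lemma \ref{sweep} bounds the flattening by $Cn^{-1/2}n^{-1/2}\,n\gamma(\N\Sigma)$, which proves \eqref{mid}.

Take $M=O(\log n)$ as in \eqref{moment}. By \eqref{mid} and Lemma \ref{chaos}, the terms with $0<j<d$ have norm $o(1)$ on $\mathscr P_M$. Let $\mathcal C=\sum_d(T^d)^{[d]}$, and expand $\|\mathcal C\phi\|^2$ by \eqref{comm} for a unit vector $\phi\in\mathscr P_M$. The terms with $l<\min(d,d')$ are $o(1)$ by \eqref{cross}. The terms with $l=d=d'$ add up to $\langle\phi,\E[Z^\top Z]\phi\rangle$. A term with $l=d<d'$, or its mirror image, is a constant times
\[
\langle\phi,S^{[d'-d]}\phi\rangle,\qquad S_\bb=\sum_\bc(T^d_\bc)^\top T^{d'}_{\bc\bb}.
\]

We show that this is $o(1)$. First, $v(S)\le\|F_d(T^d)\|\,v(T^{d'})\le Cn^{-1/2}$. Next, $F_0(S)=F_d(T^d)^\top F_d(T^{d'})=o(1)$ by \eqref{mid}, so $\sum_\bb\|S_\bb\|_F^2=o(n)$. Finally,
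\[
\sum_\bb S_\bb^\top S_\bb=\sum_{\bb,\bc,\bc'}(T^{d'}_{\bc\bb})^\top\big[T^d_\bc(T^d_{\bc'})^\top T^{d'}_{\bc'\bb}\big].
\]
By \eqref{wick}, this is $n^{-1}\Tr_1$ of a fixed combination of even networks with two legs, the bracket being one more quadrilateral. By Lemma \ref{twoleg} and \eqref{centre} it is a scalar matrix up to $o(1)$. Its trace is $o(n)$, so it is $o(1)$. Thus $\|F_{d'-d}(S)\|\to0$, and Lemma \ref{chaos} gives $S^{[d'-d]}=o(1)$.

With Lemma \ref{expr}(b) we obtain $\|\mathcal C\|\le\rms(Z)+o(1)$. The sum of the terms with $j=0$ is the adjoint of the corresponding operator for $Z^\top$, so its norm is at most $\nu^{-1/2}\rms(Z)+o(1)$. Apply \eqref{moment}. \qed

\subsection{Convex geometry}

Let $f,h:[0,\infty)\to[0,1]$ be continuous with $f(0)=0$, and let $f(G)$ be obtained by applying $f$ to the singular values of $G$. For $A\in\{f(G),G'/2\}$ and $\Lambda>0$, put
\begin{equation}\label{K}
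\mathcal LW=h\big(\sqrt{GG^\top}\big)\,W\,h\big(\sqrt{G^\top G}\big),\qquad
K=\{A+\mathcal LW:\|W\|\le\Lambda\},\qquad\Delta(P)=\frac{\dist(K,\ran P)}{\sqrt n}.
\end{equation}

\begin{lemma}\label{grad}
For every $\eta>0$ there is an expression $Y$ in one projection $P$ with the following properties, for every sequence of projections. W.h.p.\ $Y$ is within $\eta$ of $K$ in spectral norm, and
\[
\big|\rms((I-P)Y)-(\E\Delta(P)^2)^{1/2}\big|\le\eta+o(1).
\]
Consequently, if $P$ is $p$-balanced and $\widetilde P$ is an independent Haar projection of density $p$, then $\E\Delta(P)^2-\E\Delta(\widetilde P)^2\to0$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\chi$ truncate singular values at $\Lambda$, and put $\Phi(W)=\chi\big(W-\mathcal L(I-P)(A+\mathcal LW)\big)$. Since $\mathcal L$ is a self-adjoint contraction, $\Phi$ is a projected gradient step, and it is nonexpansive in the Frobenius norm. The iterates $W_k=\Phi^k(0)$ satisfy \cite[Thm.~3.1]{BT}
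\[
0\le n^{-1}\|(I-P)(A+\mathcal LW_k)\|_F^2-\Delta(P)^2\le\Lambda^2/k .
\]

Fix $k$ large and then $\eta'$ small. W.h.p.\ $\|G\|,\|G'\|\le3$. Replace $f$ by an odd polynomial and $h$ by an even polynomial, both accurate to $\eta'$ on $[0,3]$. At each step the argument of $\chi$ is then an expression. By Lemma \ref{expr}(a), its singular values lie w.h.p.\ in a fixed interval. Replace $\chi$ at this step by an odd polynomial that is bounded by $\Lambda$ and accurate to $\eta'$ on that interval.

Each step adds a Frobenius error of at most $C\eta'\sqrt n$, with $C$ depending only on $\Lambda$. Let $Y$ be the resulting approximation of $A+\mathcal LW_k$. W.h.p.\ it is within $\eta$ of $K$ in spectral norm, and $n^{-1/2}\|(I-P)Y\|_F$ is within $\eta$ of $\Delta(P)$. We may pass to mean squares by Lemma \ref{expr}(a) and the bound $\Delta(P)\le\|A\|$. The last assertion follows from Lemma \ref{expr}(b), applied conditionally on $\widetilde P$, on letting $\eta\to0$. \qed

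\begin{lemma}\label{sub}
Let $\mathcal H\ni0$ be a subset of the nuclear norm unit ball, and put $w=\E\sup_{H\in\mathcal H}\langle G',H\rangle$. Inside a fixed subspace of $\R^m$, choose a uniformly random subspace of codimension $k$. Let $Q$ be the projection onto its orthogonal complement in $\R^m$. With probability $1-O(n^{-1/2})$,
\[
\|QH\|_*\ge\frac k{9n}\|H\|_*-w-n^{-1/4}\qquad\text{for all }H\in\mathcal H .
\]
The same holds for subspaces of $\R^n$ and multiplication on the right.
\end{lemma}

\noindent\textbf{Proof.}
Let $\Pi$ project onto the fixed subspace, and let $J$ be $m\times k$ with independent $N(0,1/n)$ entries. We may take $Q$ to be $I-\Pi$ plus the projection onto the range of $\Pi J$. Put $S=I-\Pi+\Pi JJ^\top\Pi$. Then $\E S\succeq(k/n)I$. Also $9Q\succeq S$ if $\|J\|\le3$, which fails with exponentially small probability. With $|H|=(HH^\top)^{1/2}$ we get
\[
9\|QH\|_*\ge9\Tr(Q|H|)\ge\frac kn\|H\|_*-\zeta,\qquad\zeta=\sup_{H\in\mathcal H}\langle\E S-S,|H|\rangle .
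\]

Let $J'$ be an independent copy of $J$. The matrix $J'J'^\top-JJ^\top$ has the law of $J'J^\top+JJ'^\top$, so Jensen's inequality gives $\E\zeta\le2\,\E\sup_H\langle J',\Pi|H|\Pi J\rangle$. The map $H\mapsto|H|$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}. By the Sudakov--Fernique inequality, $\E\zeta\le2\sqrt2\,w\,\E\|J\|\le6w$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\zeta\le4\,\E\|J\|^2/n$. Apply Chebyshev's inequality. \qed

Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have orthonormal columns. Put
\[
\mathcal Q_rH=(I-UU^\top)H(I-VV^\top),\qquad K_r=\{UV^\top+\mathcal Q_rW:\|W\|\le1\}.
\]
The set $K_r$ is the subdifferential of the nuclear norm at a matrix of rank $r$ with these singular vectors. For a compact convex set $K$, let $K^\circ=\{H:\langle Y,H\rangle\le0\text{ for all }Y\in K\}$. The statistical dimension of this cone is $\sd(K)=\E\inf_{s\ge0}\dist(\Xi,sK)^2$, where $\Xi$ is a standard Gaussian $m\times n$ matrix. Amelunxen, Lotz, McCoy and Tropp proved the following.

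\begin{theorem}[Theorem I and Proposition 4.7 in \cite{ALMT}]\label{almt}
For each $\varepsilon>0$ there is a number $a$ with the following property. A uniformly random subspace of codimension $q$ meets $K^\circ$ only at $0$ with probability at least $1-\varepsilon$ if $q\ge\sd(K)+a\sqrt N$, and with probability at most $\varepsilon$ if $q\le\sd(K)-a\sqrt N$. Moreover, $\sd(K_r)/N\to\psi(\rho,\nu)$ if $r/m\to\rho\in(0,1)$.
\end{theorem}

\section{Main results}\label{s3}

Let $X^{(r)}$ be the best approximation of $X$ of rank $r$, and let $\sigma_{\min}(\A)$ be the least nonzero singular value of $\A$.

\begin{theorem}\label{main}
Let $m/n\to\nu\in(0,1]$, $r/m\to\rho\in(0,1)$ and $q/N\to p\in(0,1)$. Let $\A$ be any sequence of measurement maps with $\gamma(\A)\to0$. Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ be independent and uniformly distributed with orthonormal columns. Then w.h.p.\ the following holds for all $X$ whose first $r$ pairs of singular vectors are the columns of $U$ and $V$.

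(a) If $p>\psi(\rho,\nu)$, then for all $\|z\|_2\le\epsilon$ every solution of \eqref{nnm} satisfies
\begin{equation}\label{err}
\|X^*-X\|_F\le\|X^*-X\|_*\le C_1\frac{\sqrt n\,\epsilon}{\sigma_{\min}(\A)}+C_2\|X-X^{(r)}\|_* .
\end{equation}
In particular, $X$ is the unique solution if it has rank $r$ and $\epsilon=0$.

(b) If $p<\psi(\rho,\nu)$ and $\epsilon=0$, then every solution satisfies $\|X^*\|_*\le\|X\|_*-C_3\,n\,\sigma_r(X)$.

The positive constants $C_1,C_2,C_3$ depend only on $p$, $\rho$ and $\nu$.
\end{theorem}

\begin{remark}
The probability refers to $U$ and $V$ alone, as in the random orthogonal model of \cite{CR}. The singular values are arbitrary. Some exceptional singular vectors must be excluded, since the maps in the next corollary annihilate matrices of rank one.
\end{remark}

\begin{corollary}\label{mask}
Let $\A$ reveal the entries marked by a deterministic matrix $\Omega\in\{0,1\}^{m\times n}$. Suppose that $\|\Omega-p\mathbf1\mathbf1^\top\|=o(n)$, and that all row and column means of $\Omega$ tend to $p$ uniformly. Then the conclusions of Theorem \ref{main} hold.
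\end{corollary}

\begin{corollary}\label{basis}
Fix any orthonormal basis of $\R^{m\times n}$, and reveal each coefficient of $X$ independently with probability $p$. Then the conclusions of Theorem \ref{main} hold. No incoherence of the basis is required.
\end{corollary}

\begin{theorem}\label{need}
Let $m=n$ be even. For each of the four norms defining $\gamma(\A)$, there are maps with $q/N\to1/2$ such that the other three norms are $o(n)$ and the following holds. For every $1\le r<n$, almost surely $X=UV^\top$ is not the unique solution of \eqref{nnm} with $\epsilon=0$.
\end{theorem}

\section{Results for specific measurement maps}\label{s4}

\subsection{An explicit sampling pattern}

Let $m=n$ be an odd prime, and reveal $X_{ij}$ when $i-j$ is a nonzero square modulo $n$. Every row and column has $(n-1)/2$ revealed entries, and Gauss sums give $\|\Omega-\frac12\mathbf1\mathbf1^\top\|\le(\sqrt n+1)/2$. Taking $\tau=1$ in \eqref{psi} gives
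\[
\psi(\rho,1)\le\rho+(1-\rho)\Big[2\rho+(1-\rho)\Big(\frac43-\frac{9\sqrt3}{4\pi}\Big)\Big],
\]
which is less than $0.495$ at $\rho=0.16$. By Corollary \ref{mask}, nuclear norm minimization recovers a random matrix of rank $\lfloor0.16n\rfloor$ exactly from this fixed half of its entries, w.h.p.

\subsection{Partial Fourier matrices}

Random rows of a real orthogonal transform of $\mathrm{vec}(X)$, such as the cosine or Hadamard transform, are covered by Corollary \ref{basis}. Now keep each row of the complex discrete Fourier transform independently with probability $\theta$. For real $X$, two conjugate rows carry the same two real measurements. So the corresponding plane is kept with probability $2\theta-\theta^2$. There are at most two self-conjugate rows, and they change $\gamma$ by $O(1/n)$. By Lemma \ref{sample} and Theorem \ref{main}, the threshold is
\[
\theta=1-\sqrt{1-\psi(\rho,\nu)}<\psi(\rho,\nu).
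\]
Thus complex Fourier measurements need fewer rows than real Gaussian ones, which is consistent with the ranking observed in \cite{HWZW}. Counted in real dimensions, the two thresholds agree.

\subsection{Maps with a small isometry constant}

Let $\M=\A^*\A-I$. Polarization gives $|\langle Z,\M Z'\rangle|\le\delta_2$ for unit matrices $Z,Z'$ of rank one. This bounds the partial traces by $n\delta_2$. By singular value decomposition, it also bounds the bilinear forms of $\M^R$ and $\M^\Gamma$ at $S,S'$ by $\delta_2\|S\|_*\|S'\|_*\le n\delta_2\|S\|_F\|S'\|_F$. Hence $\gamma(\M)\le\delta_2$.

If the rows of $\A$ are orthogonal and of equal length, then $\delta_2\to0$ implies $\gamma(\A)\to0$, however slow the convergence. For comparison, the condition $\delta_{tr}<t/(4-t)$, which covers all matrices of rank $r$, reads $\delta_2<1/(2r-1)$ at this order.

\section{Proofs of main results}\label{s5}

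The projection $P$ onto $(\ker\A)^\perp$ is $p$-balanced. We realize $U$ and $V$ as the first $r$ singular vectors of $G$, with random signs, and define $\mathcal Q_k$ and $K_k$ in the same way for other ranks $k$. By the Marchenko--Pastur law, if $k/m\to\alpha\in(0,1)$, then $\sigma_k(G)$ converges in probability to a positive limit that is strictly decreasing in $\alpha$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(a).}
The function $\psi$ is an infimum of continuous functions, hence upper semicontinuous. So we can choose $\rho<\rho_1<\rho_2<\rho_3<1$, $\lambda\in(0,1)$ and $p_1$ with
\[
\lambda^{-2}\psi(\rho_3,\nu)<p_1<p .
\]
Put $r_i=\lfloor\rho_im\rfloor$. Choose $f$ and $h$, with $h(0)=1$, so that w.h.p.
\[
f(\sigma_i(G))=\begin{cases}1,&i\le r,\\0,&i>r_1,\end{cases}\qquad
h(\sigma_i(G))=\begin{cases}0,&i\le r_2,\\1,&i>r_3.\end{cases}
\]
Then $\mathcal L$ maps into $\ran\mathcal Q_{r_2}$, does not increase the spectral norm, and is the identity on $\ran\mathcal Q_{r_3}$. We use the set $K$ of \eqref{K} in two cases: $(A,\Lambda)=(f(G),\lambda)$ and $(A,\Lambda)=(G'/2,3)$.

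\emph{Step 1: Haar projections.}
Put $A_0=A-\mathcal Q_{r_3}A$. In both cases, w.h.p.\ $\|A_0\|_F^2\le r_3$ and $\|\mathcal Q_{r_3}A\|\le\Lambda-\lambda$. In the second case this uses $\dim\ker\mathcal Q_{r_3}\le2nr_3$ and $\|G'\|\le3$. Hence $K$ contains
\[
K'=\{A_0+\mathcal Q_{r_3}W:\|W\|\le\lambda\}.
\]
Let $s$ minimize $\dist(\Xi,sK_{r_3})$; then $s\sqrt{r_3}\le\|\Xi\|_F$. The sets $sK_{r_3}$ and $(s/\lambda)K'$ have the same component in $\ran\mathcal Q_{r_3}$. Their other components are single points, of squared norms $s^2r_3$ and at most $\lambda^{-2}s^2r_3$. The inner products of these points with $\Xi$ have expected absolute value $O(\sqrt N)$. Expanding the squared distances gives
\[
\sd(K')\le\lambda^{-2}\sd(K_{r_3})+O(\sqrt N).
\]
Let $\widetilde P$ be a Haar projection of density $p_1$. By Theorem \ref{almt}, w.h.p.\ $K'^\circ\cap\ker\widetilde P=\{0\}$. By separation, $K'$ then meets $\ran\widetilde P$. Thus $\E\Delta(\widetilde P)^2\to0$.

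\emph{Step 2: certificates for $P$.}
Apply Lemma \ref{sample}, with $\theta=p_1/p$, to an orthonormal basis of $\ran P$. This gives a deterministic splitting $P=P_1+P_2$ in which $P_1$ is $p_1$-balanced and $P_2$ is $(p-p_1)$-balanced. Put $P_3=I-P$.

By Step 1 and Lemma \ref{grad}, for each $\eta>0$ there is an expression $Y_0$ in $P_1$ alone that is w.h.p.\ within $\eta$ of $K$ in spectral norm and has $\rms((I-P_1)Y_0)\le\eta+o(1)$. With $\N$ as in Lemma \ref{outlier}, put $Y=Y_0+\N Y_0$. Then $P_3Y=0$, so $Y\in\ran P$. Since $\N=\N(I-P_1)$, that lemma gives w.h.p.
\[
\|Y-Y_0\|\le6\nu^{-1/2}\|\N\|\,\eta+o(1).
\]
As $\eta$ is arbitrary, in both cases there are, w.h.p., matrices
\begin{equation}\label{cert}
Y=A+W+\mathcal E\in\ran P,\qquad W\in\ran\mathcal Q_{r_2},\qquad\|W\|\le\Lambda,
\end{equation}
with $\|\mathcal E\|\to0$ in probability.

\emph{Step 3: injectivity.}
Put $\kappa=\nu(\rho_2-\rho_1)/9$ and $\eta_0=\kappa^2/24$, and let
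\[
\mathcal H=\{H:\ \|H\|_*\le1,\ \|\mathcal Q_{r_2}H\|_*+\sqrt n\,\|PH\|_F\le\eta_0\}.
\]
Use \eqref{cert} with $A=G'/2$. W.h.p.\ $\|Y\|_F\le5\sqrt n$, and so for all $H\in\mathcal H$,
\[
\langle G',H\rangle=2\langle Y,PH\rangle-2\langle W,\mathcal Q_{r_2}H\rangle-2\langle\mathcal E,H\rangle\le10\eta_0+2\|\mathcal E\|.
\]
The left side is always at most $\|G'\|$, which is uniformly integrable. Therefore $w=\E_{G'}\sup_{\mathcal H}\langle G',H\rangle\le11\eta_0$ w.h.p.

The set $\mathcal H$ depends on $G$ only through its two leading singular subspaces of dimension $r_2$. Given these, the leading singular subspaces of dimension $r_1$ are independent and uniformly distributed inside them. Apply Lemma \ref{sub} on the left to $\mathcal H$. Then apply it on the right to $Q\mathcal H$, whose width is at most $w$ by the Sudakov--Fernique inequality. W.h.p., every $H\in\mathcal H$ with $\|H\|_*=1$ satisfies
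\[
\|\mathcal Q_{r_1}H\|_*\ge\kappa^2-22\eta_0-o(1)>\eta_0 .
\]
For $H\notin\mathcal H$ with $\|H\|_*=1$, use $\|\mathcal Q_{r_1}H\|_*\ge\|\mathcal Q_{r_2}H\|_*$. Together these give
\begin{equation}\label{inj}
\|\mathcal Q_{r_1}H\|_*+\sqrt n\,\|PH\|_F\ge\eta_0\|H\|_*\qquad\text{for all }H .
\end{equation}

\emph{Step 4: the error bound.}
Use \eqref{cert} with $A=f(G)$; w.h.p.\ $\|Y\|_F\le2\sqrt n$. Given $H$, choose $W'\in\ran\mathcal Q_{r_1}$ with $\|W'\|\le1$ and $\langle W',H\rangle=\|\mathcal Q_{r_1}H\|_*$. The matrices $f(G)-UV^\top$ and $W+(1-\lambda)W'$ lie in $\ran\mathcal Q_r$ and have norm at most one. Their row spaces are orthogonal, and so are their column spaces. Hence $Y-\mathcal E+(1-\lambda)W'\in K_r$.

Every element of $K_r$ is a subgradient of the nuclear norm at $X^{(r)}$. With \eqref{inj} we obtain, w.h.p.\ for all $H$ and all admissible $X$,
\begin{align*}
\|X^{(r)}+H\|_*-\|X^{(r)}\|_*&\ge(1-\lambda)\|\mathcal Q_{r_1}H\|_*-2\sqrt n\,\|PH\|_F-\|\mathcal E\|\,\|H\|_*\\
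&\ge\tfrac12(1-\lambda)\eta_0\|H\|_*-3\sqrt n\,\|PH\|_F .
\end{align*}
Take $H=X^*-X$. Since $\|X^*\|_*\le\|X\|_*$, the left side is at most $2\|X-X^{(r)}\|_*$. Feasibility gives $\|PH\|_F\le2\epsilon/\sigma_{\min}(\A)$. This proves \eqref{err}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(b).}
Let $K^\theta$ be the closed Frobenius neighbourhood of $K_r$ of radius $\theta\sqrt r$. All elements of $K_r$ have Frobenius norm at least $\sqrt r$, so $s\sqrt r\le\dist(\Xi,sK_r)+\|\Xi\|_F$. It follows that
\[
\dist(\Xi,sK^\theta)\ge(1-\theta)\dist(\Xi,sK_r)-\theta\|\Xi\|_F,\qquad
\sqrt{\sd(K^\theta)}\ge(1-\theta)\sqrt{\sd(K_r)}-\theta\sqrt N .
\]
Fix $\theta>0$ with $(1-\theta)\sqrt{\psi(\rho,\nu)}-\theta>\sqrt p$. By Theorem \ref{almt}, the kernel of a Haar projection $\widetilde P$ of density $p$ contains, w.h.p., a unit matrix $H\in(K^\theta)^\circ$. Then $\langle Y,H\rangle\le-\theta\sqrt r$ for all $Y\in K_r$, so $\dist(K_r,\ran\widetilde P)\ge\theta\sqrt r$.

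Given $\varepsilon>0$, choose $f$ and $h=1-f$ so that, w.h.p., $f(\sigma_i(G))=1_{\{i\le r\}}$ for all but $\varepsilon n$ indices $i$. The set \eqref{K} with $A=f(G)$ and $\Lambda=1$ is then within Hausdorff distance $3\sqrt{\varepsilon n}$ of $K_r$. Apply Lemma \ref{grad} and let $\varepsilon\to0$. This gives
\[
\liminf\,\E\dist(K_r,\ran P)^2/r\ge\theta^2 .
\]
The set $K_r$ has the law of $OK_rO'$, with $(O,O')$ uniform on $SO(m)\times SO(n)$. Its elements have spectral norm at most one, so the distance to $\ran P$ is a $\sqrt2$-Lipschitz function of $(O,O')$. Such a function has variance $O(1/n)$ \cite[Ch.~5]{Me}. Hence $\dist(K_r,\ran P)\ge\theta\sqrt r/2$ w.h.p.

Let $X^*$ be a solution. By optimality there is $Y\in\ran P$ with $\|Y\|\le1$ and $\|X^*\|_*=\langle Y,X^*\rangle=\langle Y,X\rangle$. Put $t=r-\langle Y,UV^\top\rangle$. The singular value decomposition of $X$ gives $\|X\|_*-\|X^*\|_*\ge t\,\sigma_r(X)$. Since $UV^\top+\mathcal Q_rY\in K_r$,
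\[
\theta^2r/4\le\|Y-\mathcal Q_rY-UV^\top\|_F^2\le\|YV-U\|_F^2+\|Y^\top U-V\|_F^2\le4t .
\]
Thus $t\ge\theta^2r/16$, which proves (b). \qed

\medskip
\noindent\textbf{Proof of Corollaries \ref{mask} and \ref{basis}.}
For a sampling pattern, $\M=P-pI$ is entrywise multiplication by $\Omega-p\mathbf1\mathbf1^\top$. Then $\M^R$ is this matrix padded with zeros, and $\|\M^\Gamma\|\le1$. The partial traces are the diagonal matrices of its column and row sums. Hence $\gamma(\A)\to0$.

For a randomly sampled basis, $\gamma(\A)\to0$ in probability by Lemma \ref{sample}. Apply Theorem \ref{main} conditionally on the sample. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{need}.}
In each case we give a matrix that is almost surely different from $X$ and has the same measurements and the same nuclear norm. Put $\M=P-\frac12I$.

For the norm of $\M^R$, let $S=\mathrm{diag}(I_{n/2},-I_{n/2})$ and $PZ=(Z+SZS)/2$. Both partial traces of $\M$ vanish, and $\|\M^\Gamma\|=1/2$. Take $SXS$.

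For the norm of $\M^\Gamma$, let $PZ=(Z+Z^\top)/2$. The other three norms equal $1/2$. Take $X^\top$.

For the norm of $\Tr_2\M$, take a $\frac12$-balanced sampling pattern, which exists by Lemma \ref{sample}, and delete its first row. The other three norms change by at most $\sqrt n$. Take $X$ with its first row negated. For $\Tr_1\M$, use a column. \qed

\section{Conclusion}\label{s6}

Four spectral norms suffice to certify that a measurement map has the Gaussian phase transition for exact and robust recovery of typical matrices of proportional rank. The condition can be checked in polynomial time. It holds for explicit sampling patterns and for partial Fourier maps, to which restricted isometry bounds do not apply. The result is asymptotic: we have not estimated the width of the transition, and we have not treated the regime $q/N\to0$.

\end{document}
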